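# NEURAL POLICY ITERATION ON A FIXED COLLOCATION BUDGET: GLOBAL CONVERGENCE FOR PERIODIC STOCHASTIC CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error bounds for physics-informed policy iteration usually assume that every policy is evaluated accurately. In practice, each policy receives a fixed number of gradient steps on a fixed number of collocation points. We prove global convergence of this fixed-budget algorithm. The setting is periodic stochastic control with bounded Lipschitz data, constant nondegenerate noise, a Lipschitz greedy drift and any positive discount. Convergence holds in two regimes: brief training with any batch size, including one point per policy, and long training with a sufficiently large fixed batch. For linear models that resolve finitely many Fourier modes, the expected squared $H^2$ error, averaged over $n$ iterations, is $O(1/n)$ plus the approximation error of the model. We prove a corresponding high-probability bound for wide two-layer tanh networks, with budgets polynomial in the dimension and independent of the target accuracy. Between the two regimes, we construct a linear model whose full-batch iteration cycles forever.

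## 1 INTRODUCTION

The value function of a discounted stochastic control problem solves a nonlinear Hamilton–Jacobi–Bellman (HJB) equation. Policy iteration (PI) replaces this equation by a sequence of linear ones. Kim et al. (2025) solve each linear equation with a physics-informed neural network (PINN). For a large discount, they bound the error by a geometric term plus $Cp$, where $p$ is an assumed bound on the $L^2$ residual of every evaluation.

This leaves open whether training produces a small $p$. Their experiments use 64 or 256 collocation points and a fixed number of optimizer steps per policy, and so few points cannot in general determine the value of a policy. Progress must therefore accumulate across iterations, while the equation being fitted keeps changing. The underlying loss is not convex, even for a model that is linear in its parameters.

We show that progress does accumulate. The key observation is that the nonconvexity comes from a first-order term, which is compact relative to the diffusion. It is effectively confined to finitely many Fourier modes, and on those modes the gradient of the loss detects the error. Under Assumption 1 below, our contributions are:

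- We prove a global inequality that substitutes for convexity of the HJB residual loss, for linear models that resolve the low modes. In particular, every stationary point is quasi-optimal (Theorem 1).
- For these models, we prove convergence from every initialization with a constant step size and a fixed batch size, when training per policy is brief, or long with a large enough batch. No evaluation accuracy is assumed, and the only error floor is that of the model (Theorem 2).
- We extend the bound to randomly initialized wide two-layer networks with both layers trained. The required budgets and width are polynomial in the dimension, with exponents depending on the constants of the problem (Theorem 3).
- We show that convergence is not monotone in the training budget. An intermediate budget can produce a permanent two-cycle (Theorem 4).

## 2 RELATED WORK

**Exact and Inexact Policy Iteration.** PI is due to Howard (1960). Its relation to Newton's method is studied by Puterman & Brumelle (1979) and Gomes et al. (2026). Kerimkulov et al. (2020) prove exponential convergence and stability for diffusions. Ito et al. (2021), Kim et al. (2025) and Jiao et al. (2026) allow inexact evaluations, whose accuracy enters as a hypothesis or as a term in the bound. Partial evaluation and policy oscillation are classical topics for finite decision processes (Bertsekas & Tsitsiklis, 1996).

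**Training of Physics-Informed Networks.** With one gradient step per policy, our algorithm is stochastic gradient descent on the HJB residual. This is the residual gradient method of Baird (1995) and the deep Galerkin method of Sirignano & Spiliopoulos (2018). Jiang et al. (2023) prove its convergence for linear equations in the limit of infinite width and time. Cohen et al. (2023) treat monotone equations with a different update. We also recall, but could not consult, a 2026 preprint of Sirignano, Spiliopoulos and Cohen on the same limit for semilinear equations. Gao (2026) treats the Poisson equation on a fixed collocation set. For HJB equations, the optimization analysis in arXiv:2612.37292 assumes a Polyak–Łojasiewicz inequality. We derive the inequality we need from the equation, and obtain rates at finite width, batch size and step size.

**Tools.** Theorem 1 has the form of the weak Minty condition of Diakonikolas et al. (2021). Absorbing a compact perturbation into finitely many modes follows Schatz (1974). The distance estimate for a batch is the standard one for Kaczmarz-type methods (Strohmer & Vershynin, 2009). Dimension-free constants come from the hypercontractivity argument of Gross (1975). The passage to networks uses the tangent approximation (Jacot et al., 2018; Chizat et al., 2019) and Hermite expansions (Daniely et al., 2016).

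## 3 DISCOUNTED STOCHASTIC CONTROL ON THE TORUS

On $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with controls in a compact set $A$, consider

$$dX_t=b(X_t,a_t)\,dt+\sigma\,dW_t,\qquad V(x)=\sup_a\mathbb E_x\int_0^\infty e^{-\lambda t}L(X_t,a_t)\,dt .$$

Define

$$\mathcal Du=\lambda u-\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2u),\qquad H(x,p)=\max_{a\in A}\{b(x,a)\cdot p+L(x,a)\},$$

$$F(u)=\mathcal Du-H(\cdot,\nabla u),\qquad \mathcal T[u,a]=\mathcal Du-b(\cdot,a)\cdot\nabla u-L(\cdot,a).$$

**Notations.** The torus carries the uniform probability measure, and $\|\cdot\|$ is its $L^2$ norm. Vectors and matrices carry the Euclidean and Frobenius norms, and $\|u\|_{H^2}^2=\|u\|^2+\|\nabla u\|^2+\|D^2u\|^2$. With $|\cdot|_*$ the nuclear norm, set

$$[u]=\sup_x\big(|u|+|\nabla u|+|D^2u|_*\big)\ge\|u\|_{H^2}.$$

The projection onto Fourier modes $k\in\mathbb Z^d$ with $|k|^2\le q$ is $\Pi_q$, and its range is $\mathcal P_q$.

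**Assumption 1.** *The following hold throughout.*

*(A1) $\lambda>0$, and $\sigma$ is constant with $\nu I\le\sigma\sigma^\top\le\Lambda I$, where $\nu>0$.*

*(A2) $b$ and $L$ are continuous, bounded by $B\ge1$, and $B$-Lipschitz in $x$.*

*(A3) $H$ is differentiable in $p$, and $|H_p(x,p)-H_p(y,p')|\le B(1+|p|)|x-y|+B|p-p'|$.*

Every maximizing action has drift $H_p$, so (A3) says that the greedy drift is Lipschitz. It holds for a suitable $B$ if $A$ is convex, $b=b_0(x)+b_1(x)a$ has Lipschitz coefficients, and $L$ is strongly concave in $a$ with $\nabla_aL$ Lipschitz in $x$. Control constraints may be active.

A constant is *structural* if it depends only on $(\lambda,\nu,\Lambda,B)$, and hence not on $d$. All constants $c,C,C_i$ are positive and structural.

It is classical (Krylov, 1980) that $V$ and the value of every Borel feedback policy lie in $W^{2,p}$ for all $p<\infty$ and solve their equations almost everywhere. In particular, $F(V)=0$.

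## 4 POLICY ITERATION WITH A FIXED BUDGET

For $v\in H^2$, let $a_v$ be a Borel greedy policy, $\beta_v=H_p(\cdot,\nabla v)$ its drift, and $J_v$ its value. Thus $\mathcal T[J_v,a_v]=0$. Put $\mathcal A[\beta]=\mathcal D-\beta\cdot\nabla$ and $\mathcal A_v=\mathcal A[\beta_v]$. Since $H$ is convex and $B$-Lipschitz in $p$,

$$\mathcal T[u,a_v]=F(v)+\mathcal A_v(u-v),\qquad 0\le\mathcal T[u,a_v]-F(u)\le2B|\nabla(u-v)|. \tag{1}$$

---
**Algorithm 1** Fixed-Budget PINN-PI

---
1: **Input:** model $v(\cdot;\theta)$, parameters $\theta_0$, batch size $N$, step size $\eta$, number of steps $K$.

2: **for** $n=0,1,2,\dots$ **do**

3: *Policy improvement:* set $v_n=v(\cdot;\theta_n)$ and $a_n=a_{v_n}$.

4: *Collocation sampling:* draw fresh independent uniform points $x_1,\dots,x_N$.

5: *Policy evaluation:* obtain $\theta_{n+1}$ from $\theta_n$ by $K$ gradient steps of size $\eta$ on
$$\theta\mapsto\frac1{2N}\sum_{i=1}^N\big|\mathcal T[v(\cdot;\theta),a_n](x_i)\big|^2 .$$

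6: **end for**

---

This is Algorithm 2 of Kim et al. (2025), with warm-started gradient descent as the optimizer. We call $T=K\eta$ the *training time* per policy. We measure the error of both the value approximation and its policy:

$$\operatorname{Err}(v)=\|v-V\|_{H^2}^2+\|J_v-V\|_{H^2}^2 .$$

**Linear models.** Here $v(\cdot;\theta)=\Phi\theta$, where $\Phi$ is a bounded linear map from a separable Hilbert space into $C^2(\mathbb T^d)$. Examples are random features and infinitely wide tangent models. Fix $\kappa\ge1$ with

$$(1+\lambda+\Lambda+\|b\|_\infty)\,[\Phi\theta]\le\kappa|\theta| .$$

The model *resolves level $q$ with constant $Q\ge1$* if, for every $u\in\mathcal P_q$, there is $\vartheta$ with

$$|\vartheta|\le Q\|u\|_{H^2},\qquad\|\Phi\vartheta-u\|_{H^2}\le q^{-1}\|u\|_{H^2}.$$

**Networks.** Let $\iota(x)=2^{-1/2}\big(1,(d^{-1/2}\cos x_i,\,d^{-1/2}\sin x_i)_{i\le d}\big)$, a unit vector in $\mathbb R^{2d+1}$. Set

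$$v(x;\theta)=\frac1{\sqrt{2m}}\sum_{l=1}^{2m}c_l\,\psi_{\omega_l}(x),\qquad\psi_\omega(x)=\tanh(\omega\cdot\iota(x)). \tag{2}$$

All of $\theta=(c_l,\omega_l)_l$ is trained. Initially $\omega_1,\dots,\omega_m$ are independent standard Gaussians, $\omega_{l+m}=\omega_l$, and $c_l=1=-c_{l+m}$, so that $v_0=0$.

Let $\mathcal H$ be the space of functions $u=\mathbb E[\xi(\omega)\psi_\omega]$, with $\omega$ standard Gaussian. Its norm is the least value of $(\mathbb E\xi^2)^{1/2}$. It contains all trigonometric polynomials (Appendix A.4).

## 5 CONVERGENCE ANALYSIS

We begin with a stability estimate. Unlike the energy estimate of Kim et al. (2025), it needs no bound on the divergence of the closed-loop drift.

**Proposition 1** (Stability for measurable drifts)**.** *For every Borel field with $|\beta|\le B$, the operator $\mathcal A[\beta]:H^2\to L^2$ is bijective, its inverse preserves nonnegativity, and*
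$$c\|u\|_{H^2}\le\|\mathcal A[\beta]u\|\le C\|u\|_{H^2}.$$

The proof is in Appendix A.1. Averaging $H_p$ along a segment gives $F(u)-F(u')=\mathcal A[\bar\beta](u-u')$ with $|\bar\beta|\le B$. Hence

$$c\|u-u'\|_{H^2}\le\|F(u)-F(u')\|\le C\|u-u'\|_{H^2}. \tag{3}$$

Since $|L|\le B$, we also have $\|V\|_{H^2}+\|J_v\|_{H^2}\le C$. Define the *policy gap*

$$g_v=\mathcal T[V,a_v]=\mathcal A_v(V-J_v).$$

By (1), (3) and Proposition 1,

$$0\le g_v\le2B|\nabla(v-V)|,\qquad\|g_v\|\le C_0,\qquad\operatorname{Err}(v)\le C\|F(v)\|^2. \tag{4}$$

For a linear model, write $S_v=\mathcal A_v\Phi$. If the frozen-policy residual is $r$, then $S_v^*r$ is the gradient of the corresponding population loss. The next result says that this gradient detects almost all of the first-order error caused by $r$.

**Proposition 2** (The gradient detects first-order errors)**.** *For all $s,\varepsilon>0$ there is an integer $q(s,\varepsilon)$, otherwise structural, with the following property. Suppose that the model resolves this level with constant $Q$. If $v\in C^2$, $\|F(v)\|\le s$, $|\beta|\le B$ and $r\in L^2$, then*
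$$\|\nabla\mathcal A[\beta]^{-1}r\|\le\varepsilon\|r\|+CQ\,|S_v^*r| .$$

The proof is in Appendix A.2.

### 5.1 THE RESIDUAL LANDSCAPE

Let $\mathcal E(\theta)=\frac12\|F(\Phi\theta)\|^2$ and $v=\Phi\theta$. Pointwise, $F(v+\Phi h)-F(v)$ is bounded by $\kappa|h|$. By (A3), it differs from $S_vh$ by at most $B\kappa^2|h|^2$. Therefore $G:=\nabla\mathcal E(\theta)=S_v^*F(v)$, and

$$\mathcal E(\theta+h)\le\mathcal E(\theta)+\langle G,h\rangle+(1+B\|F(v)\|)\kappa^2|h|^2. \tag{5}$$

For an arbitrary comparison parameter $\theta^*$, we write $\delta=\|\Phi\theta^*-V\|_{H^2}$.

**Theorem 1** (A substitute for convexity)**.** *There is a structural $q$ such that every linear model resolving level $q$ with constant $Q$ satisfies, for all $\theta$ and $\theta^*$,*
$$\mathcal E(\theta)\le2\langle\nabla\mathcal E(\theta),\theta-\theta^*\rangle+CQ^2|\nabla\mathcal E(\theta)|^2+C\delta^2 .$$
*In particular, every stationary point satisfies $\operatorname{Err}(\Phi\theta)\le C\inf_{\theta^*}\|\Phi\theta^*-V\|_{H^2}^2$.*

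*Proof.* Write $F=F(v)$ and set

$$\gamma=\mathcal T[\Phi\theta^*,a_v]=g_v+\mathcal A_v(\Phi\theta^*-V),\qquad s_0=8C_0 .$$

If $\|F\|\ge s_0$, then $\|g_v\|\le\|F\|/8$ by (4). Otherwise, apply Proposition 2 with $s=s_0$ and $\varepsilon=1/(16B)$ to $v-V=\mathcal A[\bar\beta]^{-1}F$. Together with (4), this gives $\|g_v\|\le\|F\|/8+CQ|G|$. In both cases,

$$\|\gamma\|^2\le\tfrac1{16}\|F\|^2+C_1Q^2|G|^2\,\mathbf 1_{\{\|F\|<s_0\}}+C\delta^2. \tag{6}$$

By (1), $S_v(\theta-\theta^*)=F-\gamma$. Hence

$$2\langle G,\theta-\theta^*\rangle=2\langle F,F-\gamma\rangle\ge\|F\|^2-\|\gamma\|^2 .$$

Now insert (6). The last assertion follows from (4). $\square$

### 5.2 CONVERGENCE OF THE ITERATION

Long training need not decrease $\mathcal E$, because the policy becomes outdated. In that regime we use the monotonicity of Howard's method. Its perturbation involves only the *gradient* of the evaluation error, which is what Proposition 2 controls.

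**Lemma 1.** *There is $C_2$ such that $\mathcal W(v)=\|F(J_v)\|^2+C_2\|V-J_v\|^2$ is bounded by a structural constant $\overline{\mathcal W}$ and, for all $v,v^+\in H^2$,*
$$\mathcal W(v^+)\le\mathcal W(v)-\tfrac12\|F(J_v)\|^2+C\|\nabla(v^+-J_v)\|^2 .$$

The proof is in Appendix A.3.

**Theorem 2** (Global convergence on a fixed budget)**.** *There are structural $q$ and $C_*$ with the following property. Let a linear model resolve level $q$ with constant $Q$, let $\eta\kappa^2\le\frac12$, and assume one of the following.*

*(R1) Brief training: $T\le(C_*Q^2\kappa^4)^{-1}$, and $N\ge1$ is arbitrary.*

*(R2) Long training: $T\ge C_*Q^2$ and $N\ge C_*T^2\kappa^4$.*

*Then, for all $\theta_0$, $\theta^*$ and $n\ge1$, Algorithm 1 satisfies*

$$\frac1n\sum_{j<n}\mathbb E\operatorname{Err}(v_j)\le C\,\frac{|\theta_0-\theta^*|^2+Q^2+T(1+\|F(v_0)\|^2)}{nT}+C\|\Phi\theta^*-V\|_{H^2}^2. \tag{7}$$

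*If the range of $\Phi$ is dense in $H^2$, the left side tends to zero. If the range contains $V$, then $v_n\to V$ and $J_{v_n}\to V$ in $H^2$ almost surely.*

*Proof.* Consider one round $\theta\mapsto\theta^+$. Write $v=\Phi\theta$, $v^+=\Phi\theta^+$, $F=F(v)$ and $S=S_v$. In each regime we construct $U\ge0$ such that $\Psi(\theta)=|\theta-\theta^*|^2+U(\theta)$ satisfies

$$\mathbb E\Psi(\theta^+)\le\Psi(\theta)-cT\|F\|^2+CT\delta^2,\qquad U(\theta)\le C\big(Q^2+T+T\|F\|^2\big). \tag{8}$$

Summing (8) and using (4) gives (7). If $\delta=0$, then $\sum_j\operatorname{Err}(v_j)$ has finite expectation, which gives almost sure convergence.

*Step 1: estimates for one batch.* Let $\vartheta_0=\theta,\dots,\vartheta_K=\theta^+$ be the inner iterates. Their residuals are $r_k=F+S(\vartheta_k-\theta)$. A subscript $N$ denotes the empirical norm or inner product on the batch. Write $(S\vartheta)(x)=\langle\phi_x,\vartheta\rangle$, so that $|\phi_x|\le\kappa$. Then

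$$\vartheta_{k+1}=\vartheta_k-\eta\widehat G_k,\qquad\widehat G_k=\frac1N\sum_ir_k(x_i)\phi_{x_i},\qquad|\widehat G_k|\le\kappa\|r_k\|_N .$$

Since $\eta\kappa^2\le\frac12$, this affine step is nonexpansive and $\|r_k\|_N$ is nonincreasing. Consequently,

$$|\vartheta_k-\theta|\le T\kappa\|F\|_N. \tag{9}$$

With $\gamma$ as in Theorem 1, we have $S(\vartheta_k-\theta^*)=r_k-\gamma$. Hence

$$|\vartheta_{k+1}-\theta^*|^2-|\vartheta_k-\theta^*|^2\le-2\eta\langle r_k,r_k-\gamma\rangle_N+\tfrac\eta2\|r_k\|_N^2\le-\tfrac\eta2\|r_k\|_N^2+\eta\|\gamma\|_N^2 .$$

The function $\gamma$ does not depend on the batch, so

$$\mathbb E|\theta^+-\theta^*|^2\le|\theta-\theta^*|^2-\frac\eta2\sum_{k<K}\mathbb E\|r_k\|_N^2+T\|\gamma\|^2. \tag{10}$$

*Step 2: regime (R1).* We may assume $T\kappa^2\le\frac14$. By (9),

$$\|r_k-F\|_N\le T\kappa^2\|F\|_N,$$

so $\|r_k\|_N^2\ge\frac12\|F\|_N^2$. Inserting this and (6) into (10) gives

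$$\mathbb E|\theta^+-\theta^*|^2-|\theta-\theta^*|^2\le-\tfrac3{16}T\|F\|^2+C_1Q^2T|G|^2\mathbf 1_{\{\|F\|<s_0\}}+CT\delta^2. \tag{11}$$

Let $h=\theta^+-\theta$. We have $\mathbb E\widehat G_0=G$ and $|\widehat G_k-\widehat G_0|\le T\kappa^3\|F\|_N$. Therefore

$$|\mathbb Eh+TG|\le T^2\kappa^3\|F\|,\qquad\mathbb E|h|^2\le T^2\kappa^2\|F\|^2 .$$

If $\|F\|<s_0$, then (5) and $|G|\le\kappa\|F\|$ yield

$$\mathbb E\mathcal E(\theta^+)-\mathcal E(\theta)\le-T|G|^2+CT^2\kappa^4\|F\|^2. \tag{12}$$

Take $U=C_1Q^2\min\{\mathcal E,s_0^2/2\}$. If $\|F\|\ge s_0$, then $U$ is at its maximum and cannot increase, so (11) gives (8). Otherwise, the expected increase of $U$ is at most $C_1Q^2$ times the right side of (12). The terms in $|G|^2$ then cancel. For large $C_*$, the remaining term $CQ^2T^2\kappa^4\|F\|^2$ is at most $T\|F\|^2/16$. This proves (8).

*Step 3: comparison with the full batch.* Let $\bar\vartheta_k$ be the inner iterates for the population loss. Their residuals are $\bar r_k=(I-\eta SS^*)^kF$. Put

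$$\alpha^2=\frac1K\sum_{k<K}\|\bar r_k\|^2,\qquad\rho=\|F(J_v)\|,\qquad\varepsilon_N=\frac{T\kappa^2}{\sqrt N}.$$

For $0\le t\le\frac12$, average the inequalities $(1-t)^{-2j}\ge1+2jt$ over $1\le j\le K$. This gives

$$(1+Kt)(1-t)^{2K}\le\frac1K\sum_{k<K}(1-t)^{2k}.$$

By the spectral theorem for $\eta SS^*$,

$$\|\bar r_K\|^2+T|S^*\bar r_K|^2\le\alpha^2. \tag{13}$$

Set $\Delta_k=\vartheta_k-\bar\vartheta_k$. Nonexpansiveness gives

$$|\Delta_{k+1}|\le|\Delta_k|+\eta\Big|\frac1N\sum_i\bar r_k(x_i)\phi_{x_i}-S^*\bar r_k\Big| .$$

The last vector is an average of independent centered terms, with second moment at most $\kappa^2\|\bar r_k\|^2/N$. By the Minkowski and Cauchy–Schwarz inequalities,

$$\kappa^2\,\mathbb E|\Delta_k|^2\le\varepsilon_N^2\alpha^2\qquad(k\le K). \tag{14}$$

*Step 4: regime (R2).* We may assume $\varepsilon_N\le\frac12$. Since $\|r_k\|_N^2\ge\frac12\|\bar r_k\|_N^2-\kappa^2|\Delta_k|^2$, the average of $\mathbb E\|r_k\|_N^2$ over $k<K$ is at least $\alpha^2/4$. Also $\|g_v\|\le C\|V-J_v\|_{H^2}\le C\rho$ by (3). Thus (10) becomes

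$$\mathbb E|\theta^+-\theta^*|^2-|\theta-\theta^*|^2\le T\big(-\tfrac18\alpha^2+C_3\rho^2+C\delta^2\big).$$

The evaluation error is

$$\zeta=v^+-J_v=\mathcal A_v^{-1}\bar r_K+\Phi\Delta_K .$$

By (13) and (14), $\mathbb E\|\zeta\|_{H^2}^2\le C\alpha^2$. By (3), there is then $c_4>0$ with

$$c_4\,\mathbb E\|F(v^+)\|^2\le\tfrac1{16}(\rho^2+\alpha^2).$$

Set $C_5=2C_3+1$ and $U=T\big(c_4\|F(v)\|^2+C_5\mathcal W(v)\big)$. We obtain

$$\frac{\mathbb E\Psi(\theta^+)-\Psi(\theta)}T\le-c_4\|F\|^2-\tfrac1{16}\alpha^2+Z+C\delta^2,$$

where

$$Z=(C_3+\tfrac1{16})\rho^2+C_5\big(\mathbb E\mathcal W(v^+)-\mathcal W(v)\big).$$

Let $s_1^2=2C_5\overline{\mathcal W}/c_4$. Suppose first that $\|F\|\ge s_1$. Since $\rho^2\le\mathcal W(v)$, we have $Z\le C_5\overline{\mathcal W}\le\frac{c_4}2\|F\|^2$, and (8) follows.

Suppose now that $\|F\|<s_1$. Lemma 1 gives $Z\le C_6\mathbb E\|\nabla\zeta\|^2$. Proposition 2 with $s=s_1$, together with (13) and (14), gives

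$$\mathbb E\|\nabla\zeta\|^2\le\big(4\varepsilon^2+CQ^2/T+2\varepsilon_N^2\big)\alpha^2 .$$

Choose $\varepsilon$ with $4C_6\varepsilon^2\le\frac1{32}$, and enlarge $q$ so that $q\ge q(s_1,\varepsilon)$. For large $C_*$ we then have $Z\le\alpha^2/16$. This proves (8). $\square$

### 5.3 NETWORKS OF FINITE WIDTH

**Theorem 3** (Trained networks)**.** *There are structural $C',C$ such that the following holds with $M=(2d)^{C'}$. Run Algorithm 1 with the network (2). Assume either that $T\le1/M$ and $N\ge1$, or that $\eta\le1/M$, $T\ge M$ and $N\ge MT^2$. Let $u\in\mathcal H$, $n\ge1$ and $\chi\in(0,1)$, and suppose that*

$$m\ge\big(2dn(1+T)(1+\|u\|_{\mathcal H})/\chi\big)^{C}.$$

*Then, with probability at least $1-\chi$,*

$$\frac1n\sum_{j<n}\operatorname{Err}(v_j)\le\frac C\chi\left(\frac{\|u\|_{\mathcal H}^2+M+T}{nT}+\|u-V\|_{H^2}^2\right).$$

The proof is in Appendix A.4.

For example, take $N=K=1$ and $\eta=1/M$, so that each policy is trained by one step at one point. If $V\in\mathcal H$, the averaged error is at most $\varepsilon^2$ after

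$$CM\big(M+\|V\|_{\mathcal H}^2\big)\chi^{-1}\varepsilon^{-2}$$

collocation points in total.

Convergence does not require $V\in\mathcal H$. By (A2), $\mathcal DV=H(\cdot,\nabla V)$ has $H^1$ norm at most $C$, so $\|V-\Pi_{q'}V\|_{H^2}^2\le C/q'$. Take $u=\Pi_{q'}V$ with $q'$ of order $\chi^{-1}\varepsilon^{-2}$, and bound its norm by (18) below. For fixed $\varepsilon$ and $\chi$, the number of iterations and the width are then polynomial in $d$ under Assumption 1 alone. The exponent now also depends on $\varepsilon$ and $\chi$.

## 6 FAILURE AT INTERMEDIATE BUDGETS

The gap between (R1) and (R2) cannot be closed for general linear models. By the *full-batch iteration* we mean Algorithm 1 with the sample average replaced by the integral.

**Theorem 4** (A permanent cycle)**.** *There are a smooth one-dimensional problem satisfying Assumption 1, a linear model whose range contains all trigonometric polynomials, and $\eta,K,\theta_0$ with $\eta\kappa^2\le\frac12$, such that the full-batch iteration alternates forever between two functions different from $V$.*

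This model resolves every level, so Theorem 2 gives convergence for both brief and long training. At the budget of Theorem 4, however, (7) cannot hold for all large $N$. Indeed, by (14) and continuity, any finite number of iterates converge in probability to the cycle as $N\to\infty$.

*Proof.* Take $\lambda=1$, $\sigma^2=2$, $A=[-21,21]$, $b=5+a$ and $L=\ell(x)-a^2/2$, with $\ell$ to be chosen. Let $z_0=20\cos x$. For $\mu,\epsilon\in[0,1]$, define on $\mathbb R\times L^2$ the model

$$\Phi(\theta',\theta'')=\sqrt\mu\,\theta'z_0+\sqrt\epsilon\,e^{\partial^2/2}\theta'',\qquad\mathsf K=\Phi\Phi^*=\mu\,z_0\otimes z_0+\epsilon\,e^{\partial^2}.$$

One value of $\kappa$ works for all $\mu,\epsilon,\ell$. Fix $\eta\le1/(2\kappa^2)$.

We seek a cycle between $z$ and $-z$, where $z=z_0+y$ and $[y]\le1$. Put $\mathcal B=1-\partial^2-5\partial$. Since $|z'|\le21$,

$$\mathcal A_\pm:=\mathcal A_{\pm z}=\mathcal B\mp z'\partial,\qquad F(\pm z)=\pm\mathcal Bz-\tfrac12(z')^2-\ell .$$

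Let $\mathsf M_\pm=\mathcal A_\pm\mathsf K\mathcal A_\pm^*$ and $\varsigma(t)=\eta\sum_{k<K}(1-\eta t)^k$. A full-batch round from $\pm z$ adds the function $-\mathsf K\mathcal A_\pm^*\varsigma(\mathsf M_\pm)F(\pm z)$.

Define $\varphi$ by $1/\varsigma(t)=1/T+t\varphi(t)$. It is rational and has no pole in $[0,1/(2\eta)]$, which contains the spectra of $\mathsf M_\pm$. For each fixed $t>0$ in this interval, $\varphi(t)\to1$ as $K\to\infty$.

*Reduction.* It suffices to find $w\in H^{-2}$ with

$$T\mathsf Kw=2z, \tag{15}$$

$$\sum_\pm(\mathcal A_\pm^*)^{-1}w=2\mathcal Bz-2\sum_\pm\varphi(\mathsf M_\pm)\mathcal A_\pm z. \tag{16}$$

To see this, set

$$F_\pm=\pm\big((\mathcal A_\pm^*)^{-1}w+2\varphi(\mathsf M_\pm)\mathcal A_\pm z\big).$$

Equation (16) says that $F_+-F_-=2\mathcal Bz$. We can therefore choose $\ell$ so that $F(\pm z)=F_\pm$. By (15), $F_\pm=\pm T\varsigma(\mathsf M_\pm)^{-1}(\mathcal A_\pm^*)^{-1}w$. The round from $\pm z$ thus adds $\mp T\mathsf Kw=\mp2z$, as required.

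By (15), $z$ lies in the range of $\Phi$ and is smooth. The operators $\varphi(\mathsf M_\pm)-\varphi(0)$ are smoothing, so $w$ and $\ell$ are smooth as well. Neither $z$ nor $-z$ equals $V$, because the iteration does not move at $V$.

*Solution of (15) and (16).* The operator on the left of (16) equals $2(\mathcal A_+^*)^{-1}\mathcal B^*(\mathcal A_-^*)^{-1}$. By Proposition 1, it is an isomorphism from $H^{-2}$ to $L^2$. For fixed $K$, equation (16) therefore defines $w$ as a bounded Lipschitz function of $(\mu,\epsilon,y)$. Equation (15) holds if

$$y=\tfrac12\epsilon T\,e^{\partial^2}w,\qquad\mu T\langle w,z_0\rangle=2. \tag{17}$$

Consider first $(\mu,\epsilon,y)=(1,0,0)$. Then $\mathcal A_\pm z_0$ is an eigenvector of $\mathsf M_\pm$ with positive eigenvalue. As $K\to\infty$, the functions $(\mathcal A_\pm^*)^{-1}w$ therefore converge to limits $r_\pm$ with

$$r_++r_-=-2\mathcal Bz_0,\qquad\mathcal B^*(r_+-r_-)=2(z_0'\mathcal Bz_0)'.$$

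The second identity follows from $\mathcal A_+^*r_+=\mathcal A_-^*r_-$. Consequently,

$$\langle w,z_0\rangle\to\tfrac12\sum_\pm\langle r_\pm,\mathcal A_\pm z_0\rangle=-\|\mathcal Bz_0\|^2-\big\langle(\mathcal B^*)^{-1}(z_0'\mathcal Bz_0)',(z_0')^2\big\rangle .$$

Here $\mathcal Bz_0=20(2\cos x+5\sin x)$ and $(z_0'\mathcal Bz_0)'=-20^2(2\cos2x+5\sin2x)$. The limit equals

$$-\frac{29}2\cdot20^2-\frac{20^4}4\operatorname{Re}\frac{2-5i}{5+10i}=-5800+12800>0 .$$

Fix $K$ so large that $T\langle w,z_0\rangle>2$ at $(1,0,0)$.

For small $\epsilon>0$, the contraction principle solves the first equation of (17). The solution $y$ is continuous in $\mu\in[0,1]$ and is uniformly $O(\epsilon)$. The left side of the second equation vanishes at $\mu=0$ and exceeds $2$ at $\mu=1$. The intermediate value theorem completes the proof. $\square$

## 7 DISCUSSION

For the problems considered here, physics-informed PI does not need any policy to be evaluated to the target accuracy. The batch size, step size and training time can be fixed once. Higher accuracy then requires only more iterations and a sufficiently expressive model.

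The analysis has several limits. It concerns periodic problems with uncontrolled noise, plain gradient descent rather than Adam, and two-layer networks that stay close to their tangent model. The level $q$, and hence the exponent of $d$, becomes extremely large when the noise is small. The theorems therefore do not certify the particular hyperparameters of Kim et al. (2025). We also do not know whether the network (2) itself can cycle at intermediate budgets.

## A APPENDIX

We use the logarithmic Sobolev inequality

$$\operatorname{Ent}(f^2):=\int f^2\log\frac{f^2}{\|f\|^2}\le2\|\nabla f\|^2,\qquad f\in H^1(\mathbb T^d).$$

It holds on the circle (Weissler, 1980), and hence in every dimension by tensorization (Gross, 1975). By Fourier expansion, $c\|u\|_{H^2}\le\|\mathcal Du\|\le C\|u\|_{H^2}$ and $\|\nabla u\|^2\le\|u\|\,\|u\|_{H^2}$.

### A.1 PROOF OF PROPOSITION 1

The upper bound is immediate. For the lower bound, first let $\beta$ be smooth, and let $u_t>0$ be a smooth solution of

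$$\partial_tu=\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2u)+\beta\cdot\nabla u .$$

Put $p=1+e^{\nu t/2}$ and $f=u_t^{p/2}$. Differentiating and integrating by parts,

$$\|f\|^2\frac d{dt}\log\|u_t\|_{L^p}\le\frac{p'}{p^2}\operatorname{Ent}(f^2)-\frac{2\nu(p-1)}{p^2}\|\nabla f\|^2+\frac{2B}p\|f\|\,\|\nabla f\|\le\frac{B^2}{\nu(p-1)}\|f\|^2 .$$

The last step uses $2p'=\nu(p-1)$, the logarithmic Sobolev inequality and Young's inequality. Integration gives $\|u_t\|\le e^{2B^2/\nu^2}\|u_0\|$ for all $t\ge0$. Positivity of the semigroup extends this bound to signed data.

Taking the Laplace transform in $t$, we obtain $\|u\|\le\lambda^{-1}e^{2B^2/\nu^2}\|\mathcal A[\beta]u\|$. The lower bound now follows from

$$c\|u\|_{H^2}\le\|\mathcal A[\beta]u\|+B\|u\|^{1/2}\|u\|_{H^2}^{1/2}.$$

For smooth $\beta$, surjectivity and positivity are classical.

For Borel $\beta$, take mollifications $\beta_j\to\beta$ almost everywhere, with $|\beta_j|\le B$. The lower bound passes to the limit by dominated convergence. For $r\in L^2$, a subsequence of $\mathcal A[\beta_j]^{-1}r$ converges weakly in $H^2$ and strongly in $H^1$. Its limit solves $\mathcal A[\beta]u=r$, and it is nonnegative if $r$ is. $\square$

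### A.2 PROOF OF PROPOSITION 2

*Reduction to low modes.* With $y=\mathcal D^{-1}r$, we have $\mathcal A[\beta]^{-1}r=y+\mathcal A[\beta]^{-1}(\beta\cdot\nabla y)$. Hence, for every $j\ge1$,

$$\|\nabla\mathcal A[\beta]^{-1}r\|\le C\|\nabla y\|\le C\|\Pi_jr\|+Cj^{-1/2}\|r\| .$$

Fix $j$ so that the last term is at most $\varepsilon\|r\|/2$. We may assume that $\Pi_jr\ne0$.

*Compactness of the drift term.* Let $\|u\|_{H^2}\le1$ and $f=|\nabla u|$. Then $\|f\|\le1$ and $\|\nabla f\|\le1$. The logarithmic Sobolev inequality gives $\int f^2\log_+f^2\le2+e^{-1}\le3$.

For $R>1$, let $z$ be the pointwise projection of $\nabla u$ onto the ball of radius $R$. Then $\|\nabla u-z\|^2\le3/\log R^2$. By (A3),

$$|\nabla(\beta_v\cdot z)|\le RB\big(1+|\nabla v|+|D^2v|\big)+B|D^2u| .$$

By (3), $\|v\|_{H^2}\le C(1+s)$. Taking $R=q^{1/4}$ with $q\ge2$, we obtain

$$\|(I-\Pi_q)(\beta_v\cdot\nabla u)\|\le C(\log q)^{-1/2}+C(1+s)q^{-1/4}=:\varepsilon_q .$$

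*Duality.* Now take $u=\mathcal A_v^{-1}\big(\Pi_jr/\|\Pi_jr\|\big)$, so that $\|u\|_{H^2}\le C$. For $q\ge j$,

$$\mathcal D(I-\Pi_q)u=(I-\Pi_q)(\beta_v\cdot\nabla u).$$

Therefore $\|u-\Pi_qu\|_{H^2}\le C\varepsilon_q$. Applying the resolution property to $\Pi_qu$, we find $\vartheta$ with $|\vartheta|\le CQ$ and $\|\Phi\vartheta-u\|_{H^2}\le C(\varepsilon_q+q^{-1})$. Thus

$$\|\Pi_jr\|=\langle r,\mathcal A_vu\rangle\le CQ|S_v^*r|+C(\varepsilon_q+q^{-1})\|r\| .$$

Choosing $q$ large finishes the proof. $\square$

### A.3 PROOF OF LEMMA 1

Boundedness of $\mathcal W$ follows from (3) and $\|J_v\|_{H^2}\le C$. Write

$$J=J_v,\qquad J^+=J_{v^+},\qquad y=J^+-J,\qquad\rho=\|F(J)\|,\qquad e=\|\nabla(v^+-J)\| .$$

By (1), $F(J)\le0$, and

$$\mathcal A_{v^+}y=-\mathcal T[J,a_{v^+}]=-F(J)-z,\qquad0\le z\le2B|\nabla(v^+-J)| .$$

Proposition 1 gives $\|y\|_{H^2}\le C(\rho+e)$. It also gives $y\ge-\mathcal A_{v^+}^{-1}z$, so the negative part of $y$ satisfies $\|y^-\|\le Ce$.

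Applying (1) to $J^+$ gives $|F(J^+)|\le2B|\nabla(J^+-v^+)|$. Hence, for a suitable $C_2$,

$$\|F(J^+)\|^2\le C\|y\|\,\|y\|_{H^2}+Ce^2\le\tfrac14\rho^2+C_2\|y\|^2+Ce^2 .$$

Next, $V-J^+\ge0$ and $\|V-J^+\|\le\|V-J\|+\|y\|\le C(\rho+e)$. Therefore

$$\|V-J^+\|^2=\|V-J\|^2-\|y\|^2-2\langle V-J^+,y\rangle\le\|V-J\|^2-\|y\|^2+C(\rho+e)e .$$

Multiply this by $C_2$ and add it to the previous estimate. The terms in $\|y\|^2$ cancel, and $C\rho e\le\frac14\rho^2+C^2e^2$ gives the claim. $\square$

### A.4 PROOF OF THEOREM 3

Translate the parameters so that $\theta_0=0$. Let $\Phi=D_\theta v(\cdot;0)$ be the tangent model. Below, $\omega_l$ denotes the initial hidden weights.

*Step 1: derivative bounds.* Direct computation gives $[\omega\cdot\iota]\le3|\omega|$ and $[fg]\le2[f][g]$. Hence $\psi_\omega$ and its first two derivatives in $\omega$ are bounded in $[\cdot]$ by $C(1+|\omega|)^2$.

By the Chebyshev and Markov inequalities, outside an event of probability $Cd^8/m$,

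$$\frac1m\sum_{l\le m}(1+|\omega_l|)^4\le Cd^2,\qquad\max_l|\omega_l|\le m^{1/8}.$$

The first bound allows us to take $\kappa=Cd$. The parameter Hessian of the network is block diagonal in the neurons. The second bound therefore gives, for $|\theta|\le R'$,

$$[D_\theta^2v(\cdot;\theta)(h,h')]\le C(1+R')^3m^{-1/4}|h|\,|h'| .$$

*Step 2: resolution of low modes.* For a function $\xi$, let $\vartheta(\xi)$ be the parameter increment that changes each $c_l$ by $\xi(\omega_l)/\sqrt{2m}$ and leaves the hidden weights fixed. Then

$$\Phi\vartheta(\xi)=\frac1m\sum_{l\le m}\xi(\omega_l)\psi_{\omega_l},\qquad|\vartheta(\xi)|^2=\frac1m\sum_{l\le m}\xi(\omega_l)^2 .$$

Let $\mathsf h_j$ be the normalized Hermite polynomials. Since tanh is not a polynomial, for every $q$ it has a nonzero Hermite coefficient $t_j$ with $j=j(q)\ge q$. Moreover,

$$\mathbb E\big[\mathsf h_j(\omega\cdot\iota(y))\,\psi_\omega(x)\big]=t_j\Big(\frac12+\frac1{2d}\sum_i\cos(x_i-y_i)\Big)^j .$$

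The Fourier coefficients of this $j$th power are the $j$-step transition probabilities $p_j(k)$ of the lazy random walk on $\mathbb Z^d$. If $|k|^2\le q$, then $|k|_1\le j$, so $p_j(k)\ge(4d)^{-j}$.

For $f\in\mathcal P_q$, let $\tilde f$ have Fourier coefficients $\hat f_k/(t_jp_j(k))$, and put

$$\xi_f(\omega)=\int\tilde f(y)\,\mathsf h_j(\omega\cdot\iota(y))\,dy .$$

Then $f=\mathbb E[\xi_f\psi_\omega]$, and

$$\|f\|_{\mathcal H}\le\|\tilde f\|\le|t_j|^{-1}(4d)^j\|f\|. \tag{18}$$

Now take $q$ from Theorem 2, so that $j$ is structural. By the Cauchy–Schwarz inequality, simultaneously for all $f\in\mathcal P_q$,

$$|\vartheta(\xi_f)|^2\le\|\tilde f\|^2\,\frac1m\sum_{l\le m}\int\mathsf h_j(\omega_l\cdot\iota(y))^2dy,\qquad\|\Phi\vartheta(\xi_f)-f\|_{H^2}^2\le\|\tilde f\|^2\int\|Y_y\|_{H^2}^2\,dy .$$

Here $Y_y$ is the centered empirical mean of $\mathsf h_j(\omega_l\cdot\iota(y))\psi_{\omega_l}$. The first empirical average has mean $1$ and variance at most $C/m$. Also $\mathbb E\|Y_y\|_{H^2}^2\le Cd^2/m$. Thus, outside an event of probability $Cd^{2j+2}/m$, the tangent model resolves level $q$ with $Q=Cd^j$.

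For large $C'$, we have $Q^2\le M$, and the hypotheses of Theorem 3 imply those of Theorem 2.

*Step 3: the comparison parameter.* Let $\xi$ represent $u$ with $\mathbb E\xi^2=\|u\|_{\mathcal H}^2$. Take $\theta^*=\vartheta\big(\xi\mathbf 1_{\{|\omega|\le m^{1/8}\}}\big)$. Then $\mathbb E|\theta^*|^2\le\|u\|_{\mathcal H}^2$.

As an estimator of $u$ in $H^2$, the function $\Phi\theta^*$ has variance at most $C\|u\|_{\mathcal H}^2m^{-1/2}$. Its squared bias is at most

$$C\|u\|_{\mathcal H}^2\,\mathbb E\big[(1+|\omega|)^4\mathbf 1_{\{|\omega|>m^{1/8}\}}\big]\le Cd^4\|u\|_{\mathcal H}^2m^{-1/2}.$$

Hence $\mathbb E\delta^2\le2\|u-V\|_{H^2}^2+Cd^4\|u\|_{\mathcal H}^2m^{-1/2}$.

*Step 4: one round.* With a sufficiently large $C_7\ge1$, put

$$\Xi=C_7\big(\|u\|_{\mathcal H}^2+Q^2+T+nT\|u-V\|_{H^2}^2\big),\qquad R^2=16\,\Xi/\chi .$$

Let $P$ denote any quantity bounded by $(2d(1+T)R)^C$. Since $\|u\|_{H^2}\le Cd\|u\|_{\mathcal H}$, the width hypothesis ensures $nPm^{-1/4}\le1$ for each of the finitely many such quantities below.

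Let $\mathcal G$ be the event that the conclusions of Steps 1 and 2 hold and $|\theta^*|\le R/2$. Then $\mathbb P(\mathcal G)\ge1-\chi/2$.

On $\mathcal G$, run one round of the network and one round of the tangent model from the same $\theta$, with $|\theta|\le R$ and the same batch. Set $R'=R+T\kappa(B+\kappa R)+1$. By (9), the inner iterates of the tangent model stay in the ball of radius $R'-1$.

By Step 1, on the ball of radius $R'$, the two models and their first parameter derivatives differ by at most $Pm^{-1/4}$ in $[\cdot]$. By (A3), their greedy drifts differ uniformly by at most $Pm^{-1/4}$. By (1), the same bound holds for their batch gradients on this ball. The tangent gradient step is nonexpansive. By induction, the two trajectories therefore differ after $k$ steps by at most $k\eta Pm^{-1/4}\le1$.

The function $\Psi$ of Theorem 2 is $P$-Lipschitz on this ball. For the term $\mathcal W$, this follows from (3), (A3) and the identities

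$$J_v=v-\mathcal A_v^{-1}F(v),\qquad\mathcal A_v^{-1}-\mathcal A_{v'}^{-1}=\mathcal A_v^{-1}(\beta_v-\beta_{v'})\cdot\nabla\mathcal A_{v'}^{-1}.$$

Also, by (3) and (4), $\operatorname{Err}(v(\cdot;\theta))\le C\|F(\Phi\theta)\|^2+Pm^{-1/4}$. Thus (8) transfers to the network. On $\mathcal G\cap\{|\theta_i|\le R\}$, conditioning on the initialization and the earlier batches,

$$\mathbb E\big[\Psi(\theta_{i+1})\mid\text{past}\big]\le\Psi(\theta_i)-cT\operatorname{Err}(v_i)+CT\delta^2+Pm^{-1/4}.$$

*Step 5: stopping.* Let $\tau$ be the first $i$ with $|\theta_i|>R$. Sum the last inequality up to $n\wedge\tau$. Using Step 3 and $\|F(0)\|\le B$, we obtain

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\Psi(\theta_{n\wedge\tau})+cT\sum_{i<n\wedge\tau}\operatorname{Err}(v_i)\Big)\Big]\le\Xi .$$

On $\mathcal G\cap\{\tau\le n\}$ we have $\Psi(\theta_\tau)\ge R^2/4$. This event therefore has probability at most $\chi/4$. By Markov's inequality, the probability that $\mathcal G$ holds and the stopped sum exceeds $4\Xi/(cT\chi)$ is also at most $\chi/4$.

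Hence, with probability at least $1-\chi$, we have $\tau>n$ and $\sum_{i<n}\operatorname{Err}(v_i)\le4\Xi/(cT\chi)$. Dividing by $n$ proves the theorem. $\square$
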